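# A Sharp Threshold for the Evaluation Complexity of Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of evaluations needed to solve the generalized nonlinear complementarity problem (GNCP) defined by mappings E and F on Rⁿ. We assume that F∘E⁻¹ is strongly monotone and Lipschitz continuous, and that all singular values of ∇E lie in [1−ε, 1+ε]. No bound on second derivatives is assumed. Every stationary point of the implicit Lagrangian is then a solution. We show that the complexity changes abruptly when ε is of order 1/log n. If ε ≤ c/log n, a randomized method converges linearly in mean square, at a rate independent of n. If ε ≥ C/log n and n is large, every randomized method using local information needs at least $2^{n^{c'}}$ evaluations in the worst case just to halve the distance to the solution. Here c, C and c′ are positive absolute constants.

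## 1 Introduction

Given continuously differentiable mappings $E,F:R^n\to R^n$, the generalized nonlinear complementarity problem asks for x with

$$[\text{GNCP}]\qquad E(x)\ge0,\quad F(x)\ge0,\quad E(x)^TF(x)=0.$$

The case E(x) = x is the ordinary problem NCP. Yamashita and Fukushima [15] extended the implicit Lagrangian of Mangasarian and Solodov [9] to GNCP by setting, for α > 1,

$$M_\alpha=E^TF+\frac1{2\alpha}\Big(\|(E-\alpha F)_+\|^2-\|E\|^2+\|(F-\alpha E)_+\|^2-\|F\|^2\Big).$$

They proved that its stationary points solve GNCP when ∇E is nonsingular and $\nabla F\nabla E^{-1}$ is positive definite. For invertible E, they compared GNCP with the reduced problem

$$[\text{RNCP}]\qquad z\ge0,\quad Q(z)\ge0,\quad z^TQ(z)=0,\qquad Q=F\circ E^{-1}.$$

Since the stationarity conditions agree, they recommended working with $M_\alpha$ directly, without inverting E.

We ask when GNCP is really as easy as RNCP. We fix a strongly monotone Lipschitz mapping Q, so that RNCP can be solved at a linear rate independent of n, and vary the distortion ε of E. Below c/log n, the dimension-free rate carries over to GNCP (Theorem 2.1). Above C/log n, no method makes appreciable progress in $2^{n^{c'}}$ evaluations, even if Q is known (Theorem 2.2). This happens although the condition number of ∇E tends to one and the solution is the only stationary point of $M_\alpha$.

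Linearly convergent methods for strongly monotone pairs are given in [8], with a nonlinear inverse evaluated at each step. The guarantees for hidden convex problems in [3] assume smoothness or weak convexity. Exponential lower bounds are known for Brouwer fixed points [4], for nonsmooth nonconvex optimization [7], and for uniformly nondegenerate optimization on restricted domains [13]. Lower bounds for Gauss–Newton methods appear in [16].

The scale 1/log n comes from geometry. Kalton [6] proved that an ε-quasi-isometry of the unit ball is within O(ε log n) of an affine isometry. Matoušková's example [10], built from slowly varying plane rotations, shows that the logarithm is needed. We also use such rotations. I know of no earlier result identifying this scale as a computational threshold.

Norms are Euclidean or spectral, and ∇ denotes the Jacobian. A matrix is *ε-orthogonal* if its singular values lie in [1−ε, 1+ε], or equivalently if it is within ε of an orthogonal matrix. A C¹ mapping E is *ε-isometric* if ∇E is ε-orthogonal everywhere. For ε < 1, Hadamard's global inverse function theorem shows that E is then a diffeomorphism, with

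$$(1-\varepsilon)\|x-y\|\le\|E(x)-E(y)\|\le(1+\varepsilon)\|x-y\|.$$

All constants implied by O(·) are absolute.

## 2 Main Results

Throughout, n ≥ 2 and Q is a C¹ mapping that is strongly monotone with modulus μ and Lipschitz continuous with constant L. Put κ = L/μ and F = Q∘E. Then RNCP has a unique solution $z^*$, and GNCP has the unique solution $x^*=E^{-1}(z^*)$.

We begin with a classical type of midpoint estimate (see John [5]). The proof uses Vogt's reflection argument [14].

**Lemma 2.1** *If E is ε-isometric and 0 < ε ≤ 1/2, then*
$$\Big\|E\Big(\frac{x+y}2\Big)-\frac{E(x)+E(y)}2\Big\|\le15\varepsilon\|x-y\|.$$

**Proof.** Fix x and y, and let d(f) be the left side for a bijection f. If f and f⁻¹ are K-Lipschitz, then d(f) ≤ K‖x−y‖/2. Let R be the reflection in the point (f(x)+f(y))/2. The mapping f′ = f⁻¹∘R∘f exchanges x and y, so d(f′) ≥ 2d(f)/K. Both f′ and its inverse are K²-Lipschitz.

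Iterating k times from f = E and $K=e^{2\varepsilon}$ gives $d(E)\le2^{-k-1}K^{2^{k+1}}\|x-y\|$. Choose k with $2^k\le1/(2\varepsilon)<2^{k+1}$. □

To solve E(x) = b, we take a Newton-like step with the Jacobian evaluated at a randomly perturbed point:

$$r=b-E(x),\qquad \sigma=\frac{\|r\|}{100\sqrt n},\qquad \xi\sim N(0,\sigma^2I),\qquad x'=x+\nabla E(x+\xi)^Tr. \tag{1}$$

**Lemma 2.2** *There is an absolute constant c > 0 such that, if E is ε-isometric with ε ≤ c/log n, then*
$$\mathbb E\|x'-E^{-1}(b)\|^2\le\tfrac14\|x-E^{-1}(b)\|^2.$$

**Proof.** We may assume $v=E^{-1}(b)-x\ne0$. Put $J=\nabla E(x+\xi)$ and $D_t(y)=(E(y+tv)-E(y))/t$, so that $D_1(x)=r$. Let k be the least integer with $t=2^{-k}\le10^{-4}/\sqrt n$. Choose c so that 30kε ≤ 0.01. Applying Lemma 2.1 k times gives
$$\|D_t(y)-D_1(y)\|\le0.01\|v\|\quad\text{for all }y.$$
Lipschitz continuity gives
$$\mathbb E\|D_1(x+\xi)-r\|\le2(1+\varepsilon)\mathbb E\|\xi\|\le0.021\|v\|.$$
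Shifting the density of ξ by h changes it by at most ‖h‖/σ in L¹. Since $D_t(y)$ is the average of (∇E)v on the segment from y to y+tv,
$$\|\mathbb ED_t(x+\xi)-\mathbb EJv\|\le(1+\varepsilon)t\|v\|^2/\sigma\le0.011\|v\|.$$
Thus $\|\mathbb EJv-r\|\le0.05\|v\|$. Since $0.99\|v\|\le\|r\|\le1.01\|v\|$, we obtain
$$\mathbb E\|v-J^Tr\|^2\le\|v\|^2-2\|r\|^2+0.1\|r\|\|v\|+1.01^2\|r\|^2\le\|v\|^2/4.\qquad\square$$

**Theorem 2.1** *Let E be ε-isometric with ε ≤ c/log n, and let μ and L be known. For any $x^0$ and 0 < δ < 1, a randomized method finds x with*
$$\mathbb E\|x-x^*\|^2\le\delta^2\|x^0-x^*\|^2$$
*using $O(\kappa^2\log(2\kappa)\log(2/\delta))$ evaluations of E, F and ∇E.*

**Proof.** The mapping $z\mapsto(z-\mu L^{-2}Q(z))_+$ fixes $z^*$ and has Lipschitz constant at most $1-1/(2\kappa^2)$. At the current point x, compute $b=(E(x)-\mu L^{-2}F(x))_+$. Apply (1) with this b a total of $h=\lceil\log_2(16\kappa^2)\rceil$ times, obtaining $\hat x$. Since $\|b-E(x)\|\le2\|E(x)-z^*\|$, Lemma 2.2 gives, conditionally on x,
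$$(\mathbb E\|E(\hat x)-b\|^2)^{1/2}\le4\cdot2^{-h}\|E(x)-z^*\|.$$
Each such round therefore multiplies the root mean square of $\|E(x)-z^*\|$ by at most $1-1/(4\kappa^2)$. Repeat it $O(\kappa^2\log(2/\delta))$ times. □

A *local method* chooses points $x^1,x^2,\dots\in R^n$ by measurable, possibly randomized, rules. After each choice it receives the germs of E and F at that point, and hence their values and all existing derivatives. Its other computations are free, and it may know Q. Its output is counted as one of its points.

**Theorem 2.2** *There are absolute constants C, c′ > 0 with the following property. For all sufficiently large n and every Q as above, there is a probability distribution on $C^\infty$, (C/log n)-isometric mappings E such that $1/2\le\|x^*\|\le2$ and, for every local method, with probability at least 0.99,*
$$\|x^t-x^*\|\ge\Big(1-\frac C{\log n}\Big)\|x^*\|\qquad\text{for all }t\le2^{n^{c'}}.$$

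The proof is given in Section 3. By averaging, each method fails on some fixed instance with the same probability. The theorem has the following consequence for the implicit Lagrangian.

**Corollary 2.1** *Take Q(z) = z in Theorem 2.2, and let α > 1. For large n, all the instances satisfy*
$$\|\nabla M_\alpha(x)\|^2\ge2(1-1/\alpha)M_\alpha(x)\quad\text{for all }x.$$
*Nevertheless, with probability at least 0.99, a local method has $M_\alpha(x^t)\ge M_\alpha(0)/(2\alpha)$ for all $t\le2^{n^{c'}}$.*

**Proof.** Here F = E and $M_\alpha=\sum_i\lambda_iE_i^2$, where $\lambda_i=1-1/\alpha$ if $E_i\ge0$ and $\lambda_i=\alpha-1$ otherwise. Both claims follow because E is (C/log n)-isometric and $E(x^*)=0$. □

## 3 Construction of Hard Instances of GNCP

Let s be a large even integer, and put
$$N=2^s,\qquad \rho=2^{s^{14}},\qquad \varepsilon_s=1/\log s.$$

The construction has three parts. We first make nonlinear coordinates that are almost zero at any point chosen without knowledge of a random shift. We then connect exponentially many such coordinates, so that each evaluation reveals at most one new group of shifts. Finally, we place the whole system in dimension $s^{O(1)}$. Revealing information along a chain is a standard idea [2, 11]. The difficulty is to do it with distortion $O(\varepsilon_s)$ everywhere.

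**Lemma 3.1** *Let $d=1+s^{24}$. There are a smooth $O(\varepsilon_s)$-isometric mapping $\Phi:R^d\to R^d$, with first component $\Phi_0$, and a random vector ζ such that $|\Phi_0(\zeta)|\le1/s$ always, and*
$$\Pr\{|\Phi_0(\xi+\zeta)|>1/s\}\le e^{-s^2/5}\quad\text{whenever }\|\xi\|\le\rho^{3s+3}.$$

**Proof.** Put $K=s^{16}$ and $\tau_k=s^{K-1-k}$. Thus $\tau_0\ge\rho^{3s+3}$ and $\tau_K=1/s$. Write $\xi=(\xi_0,\dots,\xi_K)$, with $\xi_0\in R$ and $\xi_k\in R^{s^8}$ for k ≥ 1. Define
$$\varphi_0(\xi)=\xi_0,\qquad \varphi_k(\xi)=\sqrt2\,s^{-5}\tau_k\sum_i\cos(s\xi_{ki}/\tau_k).$$
The gradients are mutually orthogonal, and
$$\|\nabla\varphi_k\|\le\sqrt2,\qquad\|\nabla^2\varphi_k\|\le\sqrt2\,s^{-3}/\tau_k. \tag{2}$$

Let Σ be the set where $|\varphi_k|\le\tau_k$ and $|\,\|\nabla\varphi_k\|-1|\le1/s$ for all k. Mollifying the distance to Σ and adding a constant gives a smooth 1-Lipschitz function D with
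$$\operatorname{dist}(\cdot,\Sigma)<D\le\operatorname{dist}(\cdot,\Sigma)+\tau_K.$$
Fix a smooth nondecreasing function ψ equal to 0 on (−∞,0] and to π/2 on [1,∞). For 1 ≤ k ≤ K, put $\psi_k=\psi(\log_s(\tau_{k-2}/D))$.

Here and below, rotating a pair of coordinates by θ means
$$(y,y')\mapsto(y\cos\theta+y'\sin\theta,\ -y\sin\theta+y'\cos\theta).$$
Let Θ(ξ) rotate the coordinates (0,k) of $R^{K+1}$ by $\psi_k$, successively for k = 1,…,K. Set
$$\Phi(\xi)=\xi+\nabla\varphi(\xi)^T(\Theta(\xi)-I)\varphi(\xi).$$
On Σ all the angles are π/2, so $|\Phi_0|=|\varphi_K|\le1/s$.

If $D\ge\tau_{-1}$, then ∇Φ = I. Otherwise let r ≤ K be the largest index with $D<\tau_{r-2}$. Then $\psi_k=\pi/2$ for k < r and $\psi_k=0$ for k > r, and these angles have zero gradient. For k ≤ r, (2) gives $\|\nabla\varphi_k\|=1+O(1/s)$ and $|\varphi_k|\le\tau_k+\sqrt2D$. The Jacobian of Φ is a sum of three terms.

- The term $I+\nabla\varphi^T(\Theta-I)\nabla\varphi$ is O(1/s)-orthogonal.
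- The term containing the Hessians of φ is block diagonal. For 1 ≤ k ≤ r, its kth coefficient is at most $|\varphi_{k-1}|+2|\varphi_k|=O(s^2\tau_k)$ in modulus, and the later coefficients vanish. By (2), its norm is O(1/s).
- The term containing $\nabla\psi_r$ vanishes unless $D>\tau_{r-1}$. In that case the rotated pair has norm O(D), while $\|\nabla\psi_r\|=O(\varepsilon_s/D)$.

Hence Φ is $O(\varepsilon_s)$-isometric.

Take $\zeta_0=0$, and choose the other coordinates independently and uniformly over their periods. For $\|\xi\|\le\tau_0$, Hoeffding's inequality applied to $\varphi_k$ and $\|\nabla\varphi_k\|^2$ gives $\Pr\{\xi+\zeta\notin\Sigma\}\le4Ke^{-s^2/4}$. Finally, condition on ζ ∈ Σ, which at most doubles this bound. □

We next describe a network of rotations in $R^N$. Intervals below consist of integers. For 1 ≤ j ≤ N, let $2^{\nu(j)}$ be the largest power of two dividing j. Put $j^\pm=j\pm2^{\nu(j)}$ and $0^-=0$. For j < N, let $R_j(\theta)$ rotate the coordinates $(j^-+1,\,j+1)$. These are the first coordinates of the adjacent dyadic intervals $(j^-,j]$ and $(j,j^+]$.

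Given angles $\theta_j\in[0,\pi/2]$, define
$$U_0=I,\qquad U_{k+1}=\Big(\prod_{\nu(j)=k}R_j(\theta_j)\Big)U_k\quad(0\le k<s).$$
The matrix $U_k$ is block diagonal on the dyadic intervals β of length $2^k$. For such an interval put $u_\beta=U_k^Te_{\min\beta}$. Our angles will satisfy
$$\theta_j>0,\quad i<j,\quad\nu(i)<\nu(j)\quad\Longrightarrow\quad\theta_i=\pi/2. \tag{3}$$
Call i *exposed* if $i^-\ge1$, $\theta_{i^-}>0$ and $\theta_i<\pi/2$. Put
$$V_i=\{i\}\cup\{j^-+1,\ j+1:\ j<N,\ j^-<i\le j^+\}.$$
This set has at most 2s+1 elements.

**Lemma 3.2** *Under (3), the following statements hold.*

*(a) If $\theta_j>0$, then $u_{(j^-,j]}=e_j$. If $|\beta|=2^k$, then $u_\beta$ has at most k+1 nonzero entries.*

*(b) Every $U_ke_i$ is supported in $V_i$.*

*(c) If i is not exposed, every $U_ke_i$ is supported in $(i^-,i+1]$. If $\theta_i=\pi/2$, the first entry of $U_se_i$ is zero.*

*(d) If $\theta_j=0$ and $j<i\le j^+$, every $U_ke_i$ is supported in $(j,j^+]$.*

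**Proof.** Part (a) follows by induction from (3) and
$$u_{(j^-,j^+]}=\cos\theta_j\,u_{(j^-,j]}+\sin\theta_j\,u_{(j,j^+]}.$$
At each level, only the rotation with $j^-<i\le j^+$ can affect the image of $e_i$, which gives (b). No rotation of level above ν(j) uses an index in $(j,j^+]$, which gives (d).

Part (c) is trivial for i = N. Otherwise the support claim is clear for k ≤ ν(i)+1. The only index of $(i^-,i+1]$ used at later levels is $i^-+1$, where the entry has the factor $\cos\theta_i$.

Case 1: $\theta_i=\pi/2$. That entry is zero and the vector never changes again, so both claims hold.

Case 2: $\theta_i<\pi/2$. The later rotations using $i^-+1$ are $R_{i^-}$, if $i^-\ge1$, and the $R_j$ with $j^-=i^-$ and ν(j) > ν(i). The former is trivial because i is not exposed. The latter are trivial by (3). □

Consider now arrays $a=(a_j^k)$, with 1 ≤ j ≤ N and 0 ≤ k ≤ s. We call $a_j\in R^{s+1}$ a *group* and $a^k\in R^N$ a *copy*. For an index set I and a positive integer p, define
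$$|a|_{I,p}^2=\max\Big\{\sum_{i\in J}\|a_i\|^2+p-|J|:\ J\subset I,\ |J|\le p\Big\}.$$
The function $|a|_{I,p}$ is 1-Lipschitz and increases with I. It bounds the norm of any p groups in I, and it is unaffected by groups whose norms stay below one. Put $p=s^{23}$, $q=16s^4p$, and
$$I_j=[(j^-)^-,j^+]\cap[1,N],\qquad B_j=|a|_{I_j,p},\qquad T_j=|a|_{[j,N],q},\qquad g_j=\log_s(B_j/T_j).$$

Let χ(t) = min{1, max{0,t}}. For a parameter ω > 0, define
$$\theta_j=\frac\pi2\,\chi\Big(\min\{\log_\rho T_j-2\nu(j)-1,\ \ 3s+2-\nu(j)-\log_\rho\omega\}\Big), \tag{4}$$
$$w_j=\chi(g_j+2),\qquad w_j'=\chi(g_j+1).$$
Since $T_j$ is nonincreasing in j, these angles satisfy (3).

As s is even, there is a real skew-symmetric matrix X with ‖X‖ ≤ π such that $e^X$ is the cyclic shift $e_k\mapsto e_{k-1}$, $e_0\mapsto e_s$. Define three orthogonal operators on arrays:

- U acts on copy k by $U_k$.
- Z acts on group j by $\exp(w_jX)$.
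- W acts on copy k < s by $\prod_{\nu(j)=k}R_j(w_j'\theta_j)$, and fixes copy s.

Our basic operator is
$$P(a,\omega)=WUZU^TZ^T. \tag{5}$$

If all weights equal one, P acts as $U_s$ on the last copy and fixes the others. If all weights vanish, P = I. Thus (5) switches off a network of depth s through only three factors, which is why the distortion will not accumulate over the levels. The commutator identity is borrowed from the study of unitary and transformation groups; compare [1, 12].

Write $y=U^TZ^Ta$. By Lemma 3.2(b), $\|y_i\|$ is at most $\sqrt{2s+1}$ times the largest norm of a group indexed by the supports of $U_0e_i,\dots,U_se_i$.

Call j *heavy* if $\|a_i\|>T_j$ for some $i\in[j^-,j)$, i ≥ 1. We shall use the implications
$$j\text{ exposed}\ \Longrightarrow\ j\text{ heavy}\ \Longrightarrow\ g_j>0,\text{ and }g_i>0\text{ whenever }i^-=j, \tag{6}$$
$$j<N,\ w_j'>0\ \Longrightarrow\ w_{j^+}=1. \tag{7}$$
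Indeed, if j is exposed, then (4) gives $T_{j^-}>\rho^{2\nu(j)+3}>\rho T_j$, whereas $T_{j^-}\le\sqrt q\,T_j$ if j is not heavy. The second implication in (6) holds because $I_j$ and $I_i$ contain the large group and $T_i\le T_j$. For (7), either $(j^+)^-=j^-$ or $(j^+)^-\le(j^-)^-$. Hence $I_j\subset I_{j^+}$ and $g_{j^+}\ge g_j$.

By (4), P = I when $\omega\ge\rho^{3s+2}$. In the next two lemmas we assume
$$1/2<\omega<3\rho^{3s+2},\qquad\max_j\|a_j\|<2s\omega.$$
Call j *live* if $B_j>T_j/(2s^2)$, and let V be the union of the $V_j$ over live j.

**Lemma 3.3** *(a) There are at most $100s^{21}$ live indices, and |V| ≤ p. Each of W, $UZU^T$ and Z acts only on the groups in V.*

*(b) Suppose $\|a_j\|<1$ for all j ≥ i. Then Pa − a vanishes on the groups j > i and does not depend on them. If i = 1, then Pa = a.*

*(c) If $\|a_N\|<1$ and $\omega\le\rho^{2s+2}$, then $|(Pa)_1^s|\le2s\rho^{2s}$.*

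**Proof.** (a) Fix the value of ν(j). A given index belongs to at most two of the intervals $[j^-,j^+]$, and to at most s+1 of the intervals $[(j^-)^-,j^-)$. The intervals $I_j$ can therefore be divided into 2s families of disjoint intervals.

One family contains at most $16s^4$ live indices with $T_j\in[t,2t)$. Otherwise the smallest of them, $j_0$, would have $16s^4$ of these intervals to its right. Combining their maximizing sets would give
$$T_{j_0}^2>16s^4\cdot t^2/(4s^4)=4t^2,$$
a contradiction. There are s+1 values of ν(j), and $1\le T_j<\rho^{3s+3}$ spans $(3s+3)s^{14}$ dyadic ranges. This proves both counts. The weights vanish at indices that are not live, so the last claim follows from Lemma 3.2(b).

(b) For j ≥ i we have $T_j=\sqrt q<\rho$, so the corresponding angles vanish. Hence U and W act only on the first i groups, and Z cancels $Z^T$ on the others. No angle or weight depends on the groups j ≥ i.

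(c) We have $(Pa)_1^s=u_{[1,N]}^T(Zy)^s$. Let i be one of the at most s+1 indices in the support of $u_{[1,N]}$. By Lemma 3.2(c), either i = N or $\theta_i<\pi/2$. In both cases $T_i\le\rho^{2s}$.

If $w_i=1$, then $|(Zy)_i^s|=|y_i^0|\le\|a_i\|\le T_i$. If $w_i<1$, then i is neither heavy nor exposed by (6), and Lemma 3.2(c) gives $\|y_i\|\le\sqrt{2s+1}\,T_i$. The Cauchy–Schwarz inequality completes the proof. □

The next estimate is the main step.

**Lemma 3.4** *The mapping $(a,\omega)\mapsto P(a,\omega)a$ is locally Lipschitz, and almost everywhere*
$$\|\nabla_a(Pa)-P\|=O(\varepsilon_s),\qquad\|\partial_\omega(Pa)\|=O(\varepsilon_s).$$

**Proof.** The angles and weights are built from smooth functions by finitely many maxima and minima. They are locally Lipschitz, and almost everywhere their derivatives are those of an active branch. Let a dot denote differentiation with respect to a in a direction h. We estimate separately the contributions of the weights and of the angles to $\dot Pa$.

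*Step 1: the weights.* Only indices in $\mathcal G=\{j:-2<g_j<0\}$ contribute. They are live and, by (6), not exposed. If j < N and $w_j'>0$, let $b_j$ be the pair of entries of UZy on which the jth rotation of W acts. Otherwise let $b_j=0$. Put
$$m_j=\|a_j\|^2+\|y_j\|^2+\|b_j\|^2.$$
Each of $Z^T$, Z and W is block diagonal, with at most one weight in each block. The contribution of the weights therefore has norm at most
$$3\pi\Big(\sum_{j\in\mathcal G}m_j\dot g_j^{\,2}\Big)^{1/2}. \tag{8}$$

Freeze the angles and weights, and regard $a_j,y_j,b_j$ as linear functions of a. We claim that, for $j\in\mathcal G$, they involve only groups in $V\cap I_j$. Membership in V follows from Lemmas 3.2(b) and 3.3(a). Membership in $I_j$ is clear for $a_j$, and follows from Lemma 3.2(c) for $y_j$. When $w'_j>0$, the entries of $b_j$ are combinations of $(Zy)_i^{\nu(j)}$ with $i\in(j^-,j^+]$.

Case 1: $w_i=1$. This entry is $y_i^{\nu(j)+1}$, which involves only $(j^-,j^+]$.

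Case 2: $w_i<1$. Then i is not exposed by (6), and $i\ne j^+$ by (7). Thus $y_i$ involves only $(i^-,i+1]\subset(j^-,j^+]$.

This proves the claim. Within each of the three families $(a_j)$, $(y_j)$, $(b_j)$, the nonzero components are orthonormal linear functionals. Consequently, for every $\mathcal J\subset\mathcal G$,
$$\sum_{j\in\mathcal J}m_j\le3\sum_{i\in V\cap\bigcup_{j\in\mathcal J}I_j}\|a_i\|^2. \tag{9}$$

We now follow the usual proof of the Hardy–Littlewood maximal inequality. For λ > 0, let $f_i=\|a_i\|\|h_i\|$ if $\|h_i\|>\lambda\|a_i\|/2$, and let $f_i=0$ otherwise. We have $B_j\dot B_j=\sum_{i\in J}a_i^Th_i$ for a maximizing set J. The terms with $\|h_i\|\le\lambda\|a_i\|/2$ contribute at most $\lambda B_j^2/2$. Hence
$$|\dot B_j|>\lambda B_j\quad\Longrightarrow\quad B_j^2\le\frac2\lambda\sum_{i\in I_j}f_i.$$
Let $\mathcal J$ consist of the $j\in\mathcal G$ with $|\dot B_j|>\lambda B_j$. Their intervals have a subfamily with the same union that covers no index more than twice. Since |V| ≤ p, (9) gives
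$$\sum_{j\in\mathcal J}m_j\le\frac{12}\lambda\sum_if_i. \tag{10}$$

The same bound holds for $\mathcal J=\{j\in\mathcal G:|\dot T_j|>\lambda T_j\}$. To see this, let $j_0=\min\mathcal J$, and choose $j_1\in\mathcal J$ whose interval extends furthest left. The union in (9) lies in $I_{j_1}\cup[j_0,N]$, and $B_{j_1}<T_{j_1}\le T_{j_0}$. So the right side of (9) is at most $6T_{j_0}^2$, and $T_{j_0}^2\le(2/\lambda)\sum_if_i$ as before.

Multiplying (10) by 2λ and integrating over λ > 0 yields
$$\sum_{\mathcal G}m_j(\dot B_j/B_j)^2\le48\|h\|^2,\qquad\sum_{\mathcal G}m_j(\dot T_j/T_j)^2\le48\|h\|^2.$$
Since $\dot g_j=\varepsilon_s(\dot B_j/B_j-\dot T_j/T_j)$, the quantity (8) is $O(\varepsilon_s)\|h\|$.

*Step 2: the angles.* Only indices with $0<\theta_j<\pi/2$ contribute. Fix one, and put
$$k=\nu(j),\qquad u=u_{(j,j^+]},\qquad\Omega=e_ju^T-ue_j^T.$$
By Lemma 3.2(a), Ω acts on the set $S_j=\{j\}\cup\operatorname{supp}u\subset[j,j^+]$, which has at most s+1 elements. Also $\partial U_l/\partial\theta_j=U_l\Omega$ for l > k.

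Let $\Pi_k$ and $\Pi_{>k}$ project onto copy k and onto the copies above k. Differentiating (5) gives $(\partial P/\partial\theta_j)a=WUv_j$, where
$$v_j=\big((w_j'\Pi_k+\Pi_{>k})\otimes\Omega\big)Zy-Z(\Pi_{>k}\otimes\Omega)y.$$
This vector is supported on $S_j$, and it vanishes unless $S_j$ contains a live index. Moreover,
$$\|v_j\|\le2\Big(\sum_{i\in S_j}\|y_i\|^2\Big)^{1/2}\le3s\max_i\|a_i\|. \tag{11}$$
We claim that also $\|v_j\|\le3sT_j$.

Case 1: j is not heavy. Then j is not exposed, so $j^-=0$ or $\theta_{j^-}=0$. By Lemma 3.2(d), the $y_i$ with $i\in S_j$ involve only groups to the right of $j^-$. All these groups have norm at most $T_j$, and the claim follows as in (11).

Case 2: j is heavy. Then $w_j=w_j'=w_{j^+}=1$ by (6) and (7). Let $i\in S_j$ with $j<i<j^+$, so that $U_ke_i$ has a nonzero entry at j+1. Either $i^-=j$, or i is exposed by Lemma 3.2(c). In both cases $w_i=1$ by (6). Thus Z is the exact cyclic shift throughout $S_j$. Since
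$$(\Pi_k+\Pi_{>k})e^X-e^X\Pi_{>k}=e_se_0^T,$$
we obtain $\|v_j\|=\|\Omega y^0\|$. For $i\in S_j$ we have $|y_i^0|\le\|a_i\|\le T_j$, which proves the claim.

For a fixed value of ν(j), the sets $S_j$ are disjoint. The corresponding $v_j$ are therefore orthogonal, and at most $100s^{21}$ of them are nonzero. By (4), $|\dot\theta_j|=O(s^{-14})\|h\|/T_j$. Summing over the s levels bounds the contribution of the angles by
$$O(s\cdot s^{21/2}\cdot s\cdot s^{-14})\|h\|=O(s^{-3/2})\|h\|.$$

Finally, the weights do not depend on ω, and $|\partial_\omega\theta_j|=O(s^{-14})/\omega$. By (11), $\|v_j\|\le6s^2\omega$. The same summation gives $\|\partial_\omega(Pa)\|=O(s^{-1/2})$. □

Let Δ(a,ω) be the convolution of Pa − a with a smooth probability density of sufficiently small support. On the set where ω ≥ 1 and $\max_j\|a_j\|\le s\omega$, it has the following properties, for some Λ with $s\le\Lambda=s^{O(1)}$.

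- **(D1)** The matrix $I+\nabla_a\Delta$ is $O(\varepsilon_s)$-orthogonal, and $\|\partial_\omega\Delta\|=O(\varepsilon_s)$.
- **(D2)** At most Λ entries of Δ are nonzero. The absolute values of all entries of Δ/ω, $\nabla_a\Delta$ and $\partial_\omega\Delta$ sum to at most Λ.
- **(D3)** If $\|a_j\|<1/2$ for all j ≥ i, then Δ vanishes on the groups j > i and does not depend on them. Also Δ = 0 if this holds with i = 1, or if $\omega\ge2\rho^{3s+2}$.
- **(D4)** If $\|a_N\|<1/2$ and $\omega\le\rho^{2s+2}/2$, then $|a_1^s+\Delta_1^s|\le3s\rho^{2s}$.

Here (D1) follows from Lemma 3.4 and the uniform continuity of P on the relevant compact set. Properties (D3) and (D4) follow from (4) and Lemma 3.3.

For (D2), an index with nonzero weight anywhere in a small convolution ball is live at its center. So Δ is supported in the set V of the center, and its entries are O(s√p ω). Before convolution, the derivative of Pa − a involves only V and the maximizing sets for the $s^{O(1)}$ weights and angles that contribute in Lemma 3.4. It therefore has $s^{O(1)}$ nonzero entries, each O(1). Averaging preserves the resulting bound on the sum of their absolute values.

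We now reduce the dimension. Write γ = (j,k) for the N(s+1) scalar indices, and put $\eta=\Lambda^{-6}$ and $\ell=\lceil8s/\eta^2\rceil$. Hoeffding's inequality for random sign vectors gives unit vectors $c_\gamma\in R^\ell$ with $|c_\gamma^Tc_{\gamma'}|\le\eta$ for γ ≠ γ′. Fix such vectors. For n ≥ ℓd, let $A_\gamma$ be $c_\gamma^T\otimes I_d$, padded with zero columns to size d×n.

Let the $\zeta_\gamma$ be independent copies of ζ, and define
$$\xi_\gamma=A_\gamma x+\zeta_\gamma,\qquad a_\gamma(x)=\Phi_0(\xi_\gamma),\qquad\omega=\sqrt{1+\|x\|^2},$$
$$\xi_\gamma'=\Phi^{-1}\big(\Phi(\xi_\gamma)+\Delta_\gamma(a,\omega)e_0\big),\qquad\Psi(x)=x+\sum_\gamma A_\gamma^T(\xi_\gamma'-\xi_\gamma). \tag{12}$$
Since $|a_\gamma(x)|\le1/s+2\|x\|$, properties (D1)–(D4) apply at every x.

**Lemma 3.5** *For every outcome of the shifts, Ψ is smooth and $O(\varepsilon_s)$-isometric, and Ψ(0) = 0.*

**Proof.** Smoothness is clear, and (D3) gives Ψ(0) = 0. For fixed ω, let I+Y be the Jacobian of $(\xi_\gamma)\mapsto(\xi_\gamma')$. It is a product of three $O(\varepsilon_s)$-orthogonal matrices. Write $|\cdot|_1$ for the sum of the norms of all blocks of a vector or matrix. By (D2), $|Y|_1=O(\Lambda)$.

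Let A be the matrix with block rows $A_\gamma$. For a block vector v,
$$\|A^Tv\|\le\|v\|+\sqrt\eta\,|v|_1. \tag{13}$$
Applying this on both sides of a block matrix H gives $\|A^THA\|\le\|H\|+2\sqrt\eta\,|H|_1$. Take $H=(I+Y)^T(I+Y)-I$, for which $\|H\|=O(\varepsilon_s)$ and $|H|_1=O(\Lambda^2)$. The matrix $J=I+A^TYA$ satisfies
$$J^TJ-I=A^THA+A^TY^T(AA^T-I)YA.$$
The last term has norm at most $\eta|Y|_1^2$. Hence J is $O(\varepsilon_s)$-orthogonal.

Finally, $\nabla\Psi-J=A^T(\partial_\omega\xi')\nabla\omega$. This has norm $O(\varepsilon_s)$ by (D1), (D2) and (13). □

**Proof of Theorem 2.2.** Choose an absolute constant $C_0$ with $\ell d\le s^{C_0}$, and let s be the largest even integer with $s^{C_0}\le n$. Then $\varepsilon_s=O(1/\log n)$, and $N\ge2^{n^{c'}}$ for $c'=1/(2C_0)$. Put $R=\rho^{2s+1}$, $\bar\gamma=(1,s)$, and
$$b=A_{\bar\gamma}^T\big(\Phi^{-1}(\Phi(\zeta_{\bar\gamma})+Re_0)-\zeta_{\bar\gamma}\big).$$
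Then $\|b\|=(1+O(\varepsilon_s))R$ and $a_{\bar\gamma}(b)\ge R-1$. Our instance is
$$E(x)=z^*+\frac{\Psi(Rx)-b}R,\qquad F=Q\circ E.$$
By Lemma 3.5, E is $O(\varepsilon_s)$-isometric, and $x^*=\Psi^{-1}(b)/R$ has norm $1+O(\varepsilon_s)$.

Let $\Psi_t$ be given by (12), with the groups j > t replaced by zero in the argument of Δ and omitted from the sum. It depends only on the shifts of the first t groups, and so does b. Run the method with its tth query answered using $\Psi_t$ in place of Ψ. In this run, $x^t$ is independent of the shifts of the groups j ≥ t.

By Lemma 3.1 and a union bound, the following holds with probability at least $1-N^2(s+1)e^{-s^2/5}\ge0.99$. For every t ≤ N,
$$\|Rx^t\|>\rho^{3s+3}\qquad\text{or}\qquad\|a_j(Rx^t)\|\le1/4\ \text{ for all }j\ge t. \tag{14}$$
On this event, (D3) shows that $\Psi_t=\Psi$ near $Rx^t$. By induction on t, the modified run then coincides with the true run.

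Fix t ≤ N on this event, and write $x=Rx^t$.

Case 1: ‖x‖ > 3R. Then $\|x^t-x^*\|\ge3-\|x^*\|\ge\|x^*\|$.

Case 2: ‖x‖ ≤ 3R. By (14) and (D4), $|\Phi_0(\xi'_{\bar\gamma})|\le3s\rho^{2s}$. By (12) and (D2),
$$\|A_{\bar\gamma}\Psi(x)+\zeta_{\bar\gamma}-\xi'_{\bar\gamma}\|\le2\eta\Lambda\omega.$$
Thus $|a_{\bar\gamma}(\Psi(x))|\le R/s$. The function $a_{\bar\gamma}$ is $(1+O(\varepsilon_s))$-Lipschitz and $a_{\bar\gamma}(b)\ge R-1$, so $\|\Psi(x)-b\|\ge(1-O(\varepsilon_s))R$. Lemma 3.5 now gives $\|x^t-x^*\|\ge(1-O(\varepsilon_s))\|x^*\|$. □

## 4 Conclusion

For GNCP with a strongly monotone Lipschitz reduced problem, we have determined up to a constant factor how much distortion of E a local method can tolerate. Below c/log n, GNCP keeps the dimension-free linear rate of NCP. Above C/log n, halving the error can require $2^{n^{c'}}$ evaluations, although the implicit Lagrangian has no stationary point other than the solution.

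The lower bound concerns evaluations, and the instances are allowed very large second derivatives. We have not optimized c′, which is small. We also do not know whether the transition occurs at a single value of ε log n.

## References

[1] D. Burago, S. Ivanov and L. Polterovich, Conjugation-Invariant Norms on Groups of Geometric Origin, *Advanced Studies in Pure Mathematics*, **52** (2008), 221–250.

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower Bounds for Finding Stationary Points I, *Mathematical Programming*, **184** (2020), 71–120.

[3] I. Fatkhullin, N. He and Y. Hu, Stochastic Optimization under Hidden Convexity, arXiv:2401.00108.

[4] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential Lower Bounds for Finding Brouwer Fixed Points, *Journal of Complexity*, **5** (1989), 379–416.

[5] F. John, On Quasi-Isometric Mappings, I, *Communications on Pure and Applied Mathematics*, **21** (1968), 77–110.

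[6] N.J. Kalton, A Remark on Quasi-Isometries, *Proceedings of the American Mathematical Society*, **131** (2003), 1225–1231.

[7] G. Kornowski and O. Shamir, Oracle Complexity in Nonsmooth Nonconvex Optimization, arXiv:2104.06763.

[8] B.K. Le, M.N. Dao and M. Théra, Solving Non-Monotone Inclusions Using Monotonicity of Pairs of Operators, arXiv:2501.13637.

[9] O.L. Mangasarian and M.V. Solodov, Nonlinear Complementarity as Unconstrained and Constrained Minimization, *Mathematical Programming*, **62** (1993), 277–297.

[10] E. Matoušková, Almost Isometries of Balls, *Journal of Functional Analysis*, **190** (2002), 507–525.

[11] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley, Chichester, 1983.

[12] N.C. Phillips, Approximation by Unitaries with Finite Spectrum in Purely Infinite C\*-Algebras, *Journal of Functional Analysis*, **120** (1994), 98–106.

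[13] H. Su, L. Zhang and J. Zhao, First-Order Optimization under Uniform Nondegeneracy: Geometry, Computation, and Information, arXiv:2609.06946.

[14] A. Vogt, Maps Which Preserve Equality of Distance, *Studia Mathematica*, **45** (1973), 43–48.

[15] N. Yamashita and M. Fukushima, Implicit Lagrangian for Generalized Complementarity Problems, Technical Report NAIST-IS-TR 93010, Nara Institute of Science and Technology, 1993.

[16] N. Yudin and A. Gasnikov, Optimal Gauss-Newton Methods: Lower Complexity Bounds and Matching Algorithms for Nonlinear Systems, arXiv:2612.00355.
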